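# Random Reshuffling Beats Every Fixed Order in Incrementally Updated Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the order in which the incrementally updated gradient method refreshes its $m$ component gradients. Let $L$ bound the total curvature, and suppose that each component carries a sufficiently small share of it. We show that, with a new random order in each cycle, the method converges globally for stepsizes up to $4/(mL)$ on nonconvex regularized problems, and up to $5/(mL)$ on smooth convex problems. These stepsizes are about eight and ten times those certified by bounded-delay analysis. For strongly convex sums of convex quadratics, we find the limiting stability region exactly. It has infinitely many bands, the first of which ends at $5.434\ldots/(mL)$. On each such problem, every fixed order diverges beyond $\pi^2/(2mL)=4.934\ldots/(mL)$. If the problem is ill conditioned, reshuffling is also faster than the best fixed order with its best stepsize.

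**Keywords** Incrementally updated gradient method · Random reshuffling · Stepsize threshold · Linear convergence · Regularization

## 1 Introduction

We are concerned with minimizing a sum of many smooth functions plus a convex, possibly nonsmooth, function. The incrementally updated gradient (IUG) method of Tseng and Yun [1], which extends the method of Blatt, Hero, and Gauchman [2], stores one gradient for each of the $m$ smooth functions. In its basic form, it refreshes one stored gradient per iteration and uses their sum in place of the true gradient. Tseng and Yun report that permuting the functions at random after each cycle generally performed better than keeping their order fixed [1, Sect. 7].

Their theory points the other way, since reshuffling doubles the largest age $K$ of a stored gradient and so halves the certified stepsize. Later analyses have sharpened the convergence rates [3–7], but they too depend on $K$. The stepsizes they certify are at most about $1/(KL)$, where $L$ is the sum of the Lipschitz constants. Under reshuffling this is about $1/(2mL)$. Sampling with replacement gives the SAG method, which admits much larger stepsizes but does not visit each function once per cycle [8]. Linear convergence under reshuffling is known for the related SAGA method [9].

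A plausible explanation of the observation in [1] is that reshuffling protects against a bad order. Then a well-chosen order should do at least as well, as happens for the plain incremental gradient method in several settings [10]. This leads to our question: *can any fixed order, even one chosen with full knowledge of the problem, match reshuffling in the IUG method?* For coordinate descent and multiblock ADMM, there are special examples on which reshuffling outperforms all fixed orders [11, 12]. We know of no such comparison for the IUG method.

In this paper, we show that the answer is no for *every* strongly convex sum of convex quadratics whose components are individually small. Reshuffling is stable at stepsizes for which all fixed orders diverge, and it is faster when the problem is ill conditioned; see Corollary 6.1. Large stepsizes remain safe beyond the quadratic case. Theorem 4.1 gives global convergence up to $4/(mL)$ for nonconvex regularized problems. It gives global convergence up to $5/(mL)$ for smooth convex problems, which is already past the limit of every fixed order. Theorem 6.1 shows that neither constant can be raised above $5.434\ldots$.

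The proofs compare one reshuffled cycle with a differential equation. The error is measured relative to the current residual, so the constants depend on neither the dimension nor the condition number.

## 2 Problem Setting and Refresh Orders

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_M=\langle x,Mx\rangle^{1/2}$ for $M\succeq0$. Integrals without limits are over $[0,1]$. The problem is

$$
\min_{x\in\mathbb R^n}F(x):=f(x)+P(x),\qquad f:=\sum_{i=1}^m f_i, \tag{1}
$$

where $m\ge2$, each $f_i$ is differentiable on $\mathbb R^n$, $P$ is proper, convex, and lower semicontinuous, and $F_*:=\inf F>-\infty$. Let

$$
d(x,g):=\arg\min_d\Big\{\langle g,d\rangle+\tfrac12\|d\|^2+P(x+d)\Big\}. \tag{2}
$$

The stationary points of (1) are the zeros of the continuous map $x\mapsto d(x,\nabla f(x))$ [1, Lemma 3.2]. We use the identity as the scaling matrix. Any other fixed scaling matrix reduces to this one by a change of variables.

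**Algorithm 1**

*Step 1.* Choose a history $x^{-m},\dots,x^0\in\operatorname{dom}P$ and $\alpha\in\,]0,1]$ (any $\alpha>0$ if $P\equiv0$). Set $y_i=\nabla f_i(x^{i-1-m})$ for all $i$, $g^{-1}=\sum_iy_i$, and $k=0$.

*Step 2.* Choose $i_k$ and replace $y_{i_k}$ by $\nabla f_{i_k}(x^k)$. Set $g^k=\sum_iy_i$ and $x^{k+1}=x^k+\alpha d(x^k,g^k)$. Increase $k$ by 1 and repeat Step 2.

Cycle $r$ consists of iterations $rm,\dots,rm+m-1$. Under *reshuffling*, the indices in each cycle form an independent, uniformly random permutation. Under a *fixed order*, after relabeling, $i_k=(k\bmod m)+1$. A *constant start* is a history with $x^{-m}=\dots=x^0$. We write $\eta:=\alpha m$.

**Assumption 2.1** *There are matrices $M_i\succeq0$ and scalars $L\ge1$ and $\varepsilon\in[1/m,1]$ such that, for all $x,y,z\in\mathbb R^n$ and all $i$,*

$$
|\langle\nabla f_i(x)-\nabla f_i(y),z\rangle|\le\|x-y\|_{M_i}\|z\|_{M_i},\qquad M_i\preceq\varepsilon LI,\qquad\sum_{j=1}^mM_j\preceq LI.
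$$

If $\nabla f_i$ is $L_i$-Lipschitz, we may take $M_i=L_iI$ and $L=\max\{1,\sum_iL_i\}$. More generally, the first inequality holds whenever $-M_i\preceq\nabla^2f_i\preceq M_i$, which can give a much smaller $L$. For $\ell_1$-regularized logistic regression with bounded data, we may take $\varepsilon=O(1/m)$. When $P\equiv0$, the condition $L\ge1$ is no restriction, since we can rescale $f$ and $\alpha$.

Assumption 2.1 implies that $\nabla f$ is $L$-Lipschitz and that

$$
\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\varepsilon L^2\|x-y\|^2. \tag{3}
$$

## 3 Properties of One Reshuffled Cycle

In this section, we prepare the estimates needed for Theorems 4.1 and 6.1.

Let $\psi(z)=\min_u\{P(u)+\frac12\|u-z\|^2\}$ be the Moreau envelope of $P$. It is convex and differentiable, both $\nabla\psi$ and $I-\nabla\psi$ are nonexpansive, and

$$
\nabla\psi(x-g)=-g-d(x,g)\in\partial P(x+d(x,g));
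$$

see [13]. In particular, $d$ is 1-Lipschitz in each argument. For $x\in\operatorname{dom}P$, let $\Gamma(x,g)$ be $P(x)$ minus the optimal value in (2), that is,

$$
\Gamma(x,g)=P(x)-\psi(x-g)+\tfrac12\|g\|^2\ge0.
$$

This is a version of Fukushima's regularized gap function [14].

**Lemma 3.1** *Let $x\in\operatorname{dom}P$, $g,g'\in\mathbb R^n$, $\alpha\in\,]0,1]$, and $d=d(x,g)$. Under Assumption 2.1,*

$$
F(x+\alpha d)-F(x)\le\alpha\langle\nabla f(x)-g,d\rangle-\alpha(1-\alpha L/2)\|d\|^2, \tag{4}
$$

$$
\Gamma(x,g')-\Gamma(x,g)\le-\langle g'-g,d(x,g')\rangle, \tag{5}
$$

$$
\Gamma(x+\alpha d,g')-\Gamma(x,g')\le\alpha\|g-g'\|\,\|d\|. \tag{6}
$$

*Moreover, $\Gamma(x,\nabla f(x))\le L(F(x)-F_*)$.*

*Proof* By convexity,

$$
P(x+\alpha d)-P(x)\le\alpha\big(P(x+d)-P(x)\big)\le\alpha\langle\nabla\psi(x-g),d\rangle .
$$

Adding $f(x+\alpha d)-f(x)\le\alpha\langle\nabla f(x),d\rangle+\alpha^2L\|d\|^2/2$ gives (4). Subtracting instead

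$$
\psi(x+\alpha d-g')-\psi(x-g')\ge\alpha\langle\nabla\psi(x-g'),d\rangle
$$

gives (6). Using $d(x,g')$ as a candidate in (2) gives (5). Finally, take $g=\nabla f(x)$ and $\alpha=1/L$. The first convexity inequality and the bound on $f$ yield $F(x+d/L)\le F(x)-\Gamma(x,g)/L$. □

We now fix a cycle $r$ and write $\mathbb E_r$ for expectation conditional on the earlier cycles. At its start, let $x=x^{rm}$, let $y_i$ be the stored gradients, and let $g=\sum_iy_i$. Define

$$
N_r^2=\|d(x,g)\|^2+\|\nabla f(x)-g\|^2,\qquad D_r^2=\sum_i\|y_i-\nabla f_i(x)\|^2,\qquad\sigma_r^2=\varepsilon N_r^2+D_r^2 .
$$

We drop the index $r$ when convenient. We compare the cycle with the solution on $[0,1]$ of

$$
X'=\eta Z,\quad G'=w,\quad X(0)=x,\quad G(0)=g,\qquad\text{where } Z=d(X,G),\quad w=\nabla f(X)-g. \tag{7}
$$

When $P\equiv0$, this reads $X''(t)+X'(0)+\eta\nabla f(X(t))=0$. It describes a heavy ball whose friction force is frozen at the start of the cycle.

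Suppose that $\eta L\le\bar a$, so that also $\eta\le\bar a$. Unless stated otherwise, $C$ denotes positive constants that depend only on $\bar a$. Almost everywhere,

$$
\|Z'\|\le\eta\|Z\|+\|w\|,\qquad\|w'\|\le\eta L\|Z\|. \tag{8}
$$

By Gronwall's inequality, $Z,w,Z',w'$ are therefore bounded in norm by $CN$.

Put $x_j=x^{rm+j}$, $g_j=g^{rm+j-1}$, and $d_j=d(x_j,g_{j+1})$. Let $X_j,G_j,Z_j$ be the values of $X,G,Z$ at $j/m$. We call a random vector $O(\sigma)$ if its conditional root mean square is at most $C\sigma$. Note that $N/m\le\varepsilon N\le\sigma$.

**Lemma 3.2** *Under Assumption 2.1 and reshuffling, with $\eta L\le\bar a$, the following hold.*

*(a) The vectors $(x_j-X_j)/\eta$, $g_j-G_j$, and $d_j-Z_j$ are $O(\sigma)$ throughout the cycle.*

*(b) $\mathbb E_rD_{r+1}^2\le C\varepsilon(N_r^2+D_r^2)$.*

*(c) Let $P\equiv0$ and $V(x,g)=(f(x)-F_*)/\eta+Q(\nabla f(x),g)$, where $Q$ is a quadratic form. Then*

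$$
\mathbb E_rV(x_m,g_m)\le V(X(1),G(1))+C(N\sigma+\sigma^2),
$$

*where $C$ depends also on a bound for the operator norm of $Q$.*

*Proof* (a) Let $\pi_j=i_{rm+j}$, $u_j=x_j-X_j$, $e_j=g_j-G_j$, and

$$
\zeta_{ij}=\nabla f_i(X_j)-y_i-\frac1mw(j/m),\qquad\xi_l=\sum_{j<l}\zeta_{\pi_jj}.
$$

Then $\sum_i\zeta_{ij}=0$ and, by (3),

$$
\sum_i\|\zeta_{ij}\|^2\le\sum_i\|\nabla f_i(X_j)-y_i\|^2\le2D^2+2\varepsilon L^2\|X_j-x\|^2\le C\sigma^2 .
$$

The $\zeta_{ij}$ do not depend on $\pi$. Thus, as in Hoeffding's variance computation [15],

$$
\mathbb E_r\|\xi_l\|^2=\frac1m\sum_{j<l}\sum_i\|\zeta_{ij}\|^2-\frac1{m(m-1)}\sum_{\substack{j,j'<l\\ j\ne j'}}\sum_i\langle\zeta_{ij},\zeta_{ij'}\rangle\le C\sigma^2 .
$$

Since $g_{j+1}=g_j+\nabla f_{\pi_j}(x_j)-y_{\pi_j}$, we have

$$
e_{l+1}=\sum_{j\le l}\big(\nabla f_{\pi_j}(x_j)-\nabla f_{\pi_j}(X_j)\big)+\xi_{l+1}+\Big(\frac1m\sum_{j\le l}w(j/m)-\int_0^{(l+1)/m}w\Big).
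$$

Let $\rho_l=\eta^{-1}\sum_{j<l}\|u_{j+1}-u_j\|$. The indices $\pi_j$ are distinct and $u_0=0$. Hence the inner product of the first sum with a unit vector $z$ is at most

$$
\sum_{j\le l}\|u_j\|_{M_{\pi_j}}\|z\|_{M_{\pi_j}}\le\sum_{j<l}\sum_i\|u_{j+1}-u_j\|_{M_i}\|z\|_{M_i}\le\eta L\rho_l .
$$

Using also the Lipschitz continuity of $d$, $w$, and $Z$, we obtain

$$
\begin{aligned}
\|e_{l+1}\|&\le\bar a\rho_l+\|\xi_{l+1}\|+CN/m,\\
\|d_l-Z_l\|&\le\bar a\rho_l+\|e_{l+1}\|+CN/m,\\
\rho_{l+1}&\le\rho_l+m^{-1}\big(\|d_l-Z_l\|+CN/m\big).
\end{aligned}
$$

Thus $\rho_{l+1}\le(1+2\bar a/m)\rho_l+m^{-1}(\|\xi_{l+1}\|+CN/m)$. Iterating and applying Minkowski's inequality gives $\rho_l=O(\sigma)$, and (a) follows.

(b) Every gradient stored at the end of the cycle was computed during it. Telescoping from its evaluation point to $x_m$ and using (3), we get $D_{r+1}\le\sqrt\varepsilon L\alpha\sum_j\|d_j\|$. Now apply (a).

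(c) Here $\|\nabla f(X(1))\|+\|G(1)\|\le CN$. Apply (a), expand $Q$, and use

$$
f(x_m)\le f(X(1))+\langle\nabla f(X(1)),u_m\rangle+\tfrac L2\|u_m\|^2 .\qquad\square
$$

The next lemma absorbs the error terms.

**Lemma 3.3** *In the setting of Lemma 3.2, let $V_r=V(x^{rm},g^{rm-1})$ for some function $V$. Suppose that, for some $\beta\in[\frac12,1]$ and $\delta,C_0>0$,*

$$
\mathbb E_rV_{r+1}\le\beta V_r-\delta N_r^2+C_0(N_r\sigma_r+\sigma_r^2)\qquad\forall r. \tag{9}
$$

*There are $\theta,\varepsilon_0>0$, depending only on $\bar a,\delta,C_0$, such that if $\varepsilon\le\varepsilon_0$, then $U_r:=V_r+\theta D_r^2$ satisfies*

$$
\mathbb E_rU_{r+1}\le\beta U_r-\tfrac\delta2N_r^2-D_r^2\qquad\forall r. \tag{10}
$$

*Proof* With $C_1=C_0+C_0^2/\delta$, the last term in (9) is at most $\frac\delta4N_r^2+C_1(\varepsilon N_r^2+D_r^2)$. Take $\theta=2C_1+4$. By Lemma 3.2(b), for small $\varepsilon$,

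$$
\mathbb E_rU_{r+1}\le\beta V_r-\tfrac\delta2N_r^2+(C_1+1)D_r^2 .
$$

Since $C_1+1\le\beta\theta-1$, this proves (10). □

Descent along (7) will come from two integral inequalities. We use smoothness as a quadratic constraint on the trajectory, as in [16], and reduce to a small matrix by a Legendre expansion, as in [17]. The decimal coefficients below are exact, and only the pivots are rounded.

**Lemma 3.4** *There is an absolute constant $\delta_0>0$ such that the following hold for every Lipschitz function $w:[0,1]\to\mathbb R^n$, with $J(t)=\int_0^tw$.*

*(a) For $h=0.4w-J$,*

$$
(16+\delta_0)\int\|h\|^2+2.4\big(\|w(1)-J(1)\|^2-\|w(0)\|^2\big)\le\int\|w'\|^2-\delta_0\|w(0)\|^2 .
$$

*(b) Let $g\in\mathbb R^n$, $p=g+w$, $G=g+J$, and $q(u,v)=1.8\|u\|^2-3.2\langle u,v\rangle+4.4\|v\|^2$. Then*

$$
\int\big(13.2\langle p,G\rangle+\|p'\|^2+5\langle p',G\rangle\big)\ge q(p(1),G(1))-q(p(0),g)+\delta_0\big(\|g\|^2+\|w(0)\|^2\big).
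$$

*Proof* Both inequalities are sums over coordinates, so we take $n=1$. Let $\phi_k$ be the Legendre polynomials on $[0,1]$ with $\phi_k(1)=1$. Write

$$
w=\sum_kw_k\phi_k,\qquad b_k=\int w'\phi_k,\qquad R=\sum_{k\ge2}\frac{w_k^2}{2k+1}.
$$

Then $\int w^2=w_0^2+w_1^2/3+R$ and $\int w'^2=\sum_k(2k+1)b_k^2$. Integration by parts, with $(2k+1)\phi_k=\frac12(\phi_{k+1}-\phi_{k-1})'$, gives

$$
b_0=w(1)-w(0),\qquad b_1=w(1)+w(0)-2w_0,\qquad w_k=\tfrac12(b_{k-1}-b_{k+1})\quad(k\ge1). \tag{11}
$$

Since $J(1)=w_0$, it follows that

$$
(w(1)-J(1))^2-w(0)^2=(b_0-w_0)(b_1+w_0). \tag{12}
$$

By (11) and Young's inequality, the terms of $6R$ with $k=2$, $k=3$, and $k\ge4$ are at most

$$
0.315b_1^2+6.3b_3^2,\qquad0.3b_2^2+0.75b_4^2,\qquad\tfrac13(b_{k-1}^2+b_{k+1}^2),
$$

respectively. Hence $6R\le0.315b_1^2+0.3b_2^2+\sum_{k\ge3}(2k+1)b_k^2$. Using $b_2=b_0-2w_1$, we obtain, for $0\le\nu\le6$,

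$$
\int w'^2-\nu R\ge b_0^2+(3-0.0525\nu)b_1^2+(5-0.05\nu)(b_0-2w_1)^2 . \tag{13}
$$

(a) The Legendre coefficients of $J$ are

$$
J_0=\frac{w_0}2-\frac{w_1}6,\qquad J_k=\frac12\Big(\frac{w_{k-1}}{2k-1}-\frac{w_{k+1}}{2k+3}\Big)\quad(k\ge1).
$$

We use $(u-v)^2\le1.1u^2+11v^2$ for $k=1$ and $(u-v)^2\le2u^2+2v^2$ for $k\ge2$. This gives

$$
\frac{J_1^2}3\le\frac{11}{120}w_0^2+\frac{11}{60}R,\qquad\sum_{k\ge2}\frac{J_k^2}{2k+1}\le\frac{w_1^2}{90}+\frac R{45}.
$$

Since $\int h^2=0.16\int w^2-0.4w_0^2+\int J^2$, we get

$$
16\int h^2\le1.627w_0^2-\tfrac83w_0w_1+1.476w_1^2+5.85R. \tag{14}
$$

By (12), (14), and (13) with $\nu=6$, the quantity

$$
\int w'^2-16\int h^2-2.4\big((w(1)-J(1))^2-w(0)^2\big)
$$

is at least $0.15R$ plus the quadratic form in $(b_1,w_1,b_0,w_0)$ with matrix

$$
\begin{pmatrix}2.685&0&-1.2&1.2\\0&17.324&-9.4&4/3\\-1.2&-9.4&5.7&-1.2\\1.2&4/3&-1.2&0.773\end{pmatrix}.
$$

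Gaussian elimination gives the pivots $2.685,\ 17.324,\ 0.0632,\ 0.0776$, so this matrix is positive definite. By (11) and (14), $w(0)^2+\int h^2$ is at most a constant times $R+b_1^2+w_1^2+b_0^2+w_0^2$. This proves (a).

(b) Put $\bar g=g+w_0/2$, and let $[\cdot]$ denote the increment from $t=0$ to $t=1$. Then

$$
\int pG=\bar gw_0+\Big(\bar g-\frac{w_0}2\Big)\Big(\bar g-\frac{w_1}6\Big),\qquad
\int p'G=[pG]-\bar gw_0-\frac{w_0^2}2-\frac{w_1^2}3-R .
$$

Since $q(u,v)=5uv+0.3v^2+4.1(u-v)^2-2.3u^2$, (11) and (12) give

$$
[q(p,G)]=5[pG]+0.6\bar gw_0+4.1(b_0-w_0)(b_1+w_0)-2.3b_0(b_1+w_0+2\bar g).
$$

By (13) with $\nu=5$, the integral in (b) minus $[q(p,G)]$ is at least the quadratic form in $(\bar g,b_1,w_1,b_0,w_0)$ with matrix

$$
\begin{pmatrix}13.2&0&-1.1&2.3&0.5\\0&2.7375&0&-0.9&2.05\\-1.1&0&52/3&-9.5&0.55\\2.3&-0.9&-9.5&5.75&-0.9\\0.5&2.05&0.55&-0.9&1.6\end{pmatrix}.
$$

Its pivots are $13.2,\ 2.7375,\ 17.2417,\ 0.0280,\ 0.0242$, so it is positive definite. Since $g$ and $w(0)$ are linear in these five variables, (b) follows. □

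## 4 IUG Method with Random Reshuffling

We now prove global convergence under reshuffling. Neither case below requires the individual $f_i$ to be convex.

**Theorem 4.1** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $\{x^k\}$ be generated by Algorithm 1 with reshuffling, under Assumption 2.1 with $\varepsilon\le\varepsilon_0$. Suppose that either*

*(i) $\alpha\le4/(mL)$, or*

*(ii) $f$ is convex, $P\equiv0$, and $\alpha\le5/(mL)$.*

*Then the following hold.*

*(a) Almost surely, every cluster point of $\{x^k\}$ is stationary for (1).*

*(b) From a constant start,*

$$
\sum_{k\ge0}\alpha\,\mathbb E\|d(x^k,\nabla f(x^k))\|^2\le C\big(F(x^0)-F_*\big).
$$

*(c) If $P\equiv0$ and $\|\nabla f\|^2\ge2\mu(f-F_*)$ for some $\mu\in\,]0,L]$, then, from a constant start,*

$$
\mathbb Ef(x^{rm})-F_*\le C(1-\eta\mu/C)^r\big(f(x^0)-F_*\big).
$$

*Proof* We first establish (9) with $\beta=1$ in each case.

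*Case (i).* Let

$$
V(x,g)=\frac{F(x)-F_*}\eta+0.6\,\Gamma(x,g)+0.075\|\nabla f(x)-g\|^2 .
$$

Along (7), we have $\nabla f(X)-G=w-J$ with $J(t)=\int_0^tw$. Sum (4) over the cycle and apply Lemma 3.2(a). Since $\alpha L\le4\varepsilon$, and replacing the Riemann sums by integrals costs at most $CN^2/m$,

$$
\frac{\mathbb E_rF(x_m)-F(x)}\eta\le\int\big(\langle w-J,Z\rangle-\|Z\|^2\big)+C(N\sigma+\sigma^2).
$$

To bound the change in $\Gamma$, pass from $(x_j,G_j)$ to $(x_j,G_{j+1})$ by (5), and then to $(x_{j+1},G_{j+1})$ by (6). At the end, replace $G_m$ by $g_m$ using (5). With $e_j=g_j-G_j$, this gives

$$
\Gamma(x_m,g_m)-\Gamma(x,g)\le\sum_{j<m}\Big(-\langle G_{j+1}-G_j,d(x_j,G_{j+1})\rangle+\alpha\|e_{j+1}\|\|d_j\|\Big)+\|e_m\|\|d(x_m,g_m)\| .
$$

By Lemma 3.2(a) and $\alpha m\le4$, the conditional expectation of the right-hand side is at most $-\int\langle w,Z\rangle+C(N\sigma+\sigma^2)$. Also, $\nabla f(x_m)-g_m=w(1)-J(1)+O(\sigma)$. Hence $\mathbb E_rV_{r+1}-V_r\le\Delta+C(N\sigma+\sigma^2)$, where

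$$
\Delta=\int\big(\langle h,Z\rangle-\|Z\|^2\big)+0.075\big(\|w(1)-J(1)\|^2-\|w(0)\|^2\big),\qquad h=0.4w-J.
$$

We have $\|w'\|\le4\|Z\|$ by (8), and

$$
\langle h,Z\rangle\le\frac{16+\delta_0}{32}\|h\|^2+\frac8{16+\delta_0}\|Z\|^2 .
$$

Lemma 3.4(a), divided by 32, therefore yields

$$
\Delta\le-\Big(\frac12-\frac8{16+\delta_0}\Big)\int\|Z\|^2-\frac{\delta_0}{32}\|w(0)\|^2 .
$$

Finally, (8) gives $\|Z(0)\|\le\int\|Z\|+\int\|Z'\|\le C(\int\|Z\|+\|w(0)\|)$. Since $N^2=\|Z(0)\|^2+\|w(0)\|^2$, we get $\Delta\le-\delta N^2$ for an absolute $\delta>0$. This proves (9).

*Case (ii).* Let

$$
V(x,g)=\frac{f(x)-F_*}\eta+\frac{q(\nabla f(x),g)}{13.2},
$$

and put $p=\nabla f(X)$. Since $X'=-\eta G$, we have $f(X(1))-f(x)=-\eta\int\langle p,G\rangle$. Cocoercivity of $\nabla f$ gives, almost everywhere,

$$
\|p'\|^2\le-\eta L\langle p',G\rangle\le-5\langle p',G\rangle .
$$

Lemma 3.4(b) then yields $V(X(1),G(1))\le V(x,g)-\delta_0N^2/13.2$. Now (9) follows from Lemma 3.2(c).

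*Both cases.* We have $V\ge(F-F_*)/\eta\ge0$, because $\Gamma\ge0$ and $q$ is positive definite. Summing (10) gives $\sum_r\mathbb E(N_r^2+D_r^2)\le CU_0$. Moreover,

$$
\|d(x_j,\nabla f(x_j))\|\le\|d_j\|+\|\nabla f(x_j)-g_{j+1}\|,
$$

and the right-hand side has conditional mean square at most $C(N_r^2+D_r^2)$ by Lemma 3.2(a). Thus

$$
\sum_k\alpha\,\mathbb E\|d(x^k,\nabla f(x^k))\|^2\le C\eta U_0<\infty .
$$

Hence $d(x^k,\nabla f(x^k))\to0$ almost surely, which proves (a).

From a constant start, $D_0=0$ and $g^{-1}=\nabla f(x^0)$. The last assertion of Lemma 3.1 then gives $\eta U_0\le C(F(x^0)-F_*)$. (In case (ii), note that $\Gamma(x,g)=\|g\|^2/2$.) This proves (b).

Under the hypotheses of (c), $U_r\le C(\eta\mu)^{-1}(N_r^2+D_r^2)$. So (10) gives $\mathbb EU_{r+1}\le(1-\eta\mu/C)\mathbb EU_r$, which proves (c). □

For comparison, reshuffling has delay bound $K=2m-2$. For this value, [1, Theorem 4.1] requires $\alpha<2/((4m-3)\sum_iL_i)$.

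## 5 IUG Method with a Fixed Order

We next determine how large a stepsize a fixed order can tolerate on quadratic problems.

**Assumption 5.1** *$P\equiv0$, each $f_i$ is quadratic with Hessian $A_i\succeq0$, and $A:=\sum_iA_i\succ0$.*

Under this assumption, $x_*$ denotes the minimizer, and we set

$$
L=\lambda_{\max}(A),\qquad\mu=\lambda_{\min}(A),\qquad\kappa=L/\mu,\qquad\varepsilon=\max_i\lambda_{\max}(A_i)/L .
$$

After rescaling to $L=1$, Assumption 2.1 holds with $M_i=A_i$. Put $B_k=A_{(k\bmod m)+1}$ for all integers $k$, and define $\alpha_*$ by

$$
\frac1{\alpha_*}=\max\left\{\frac{2\sum_{k=0}^{m-1}\|u^k\|_{B_k}^2}{\sum_{k=0}^{m-1}\|u^{k+1}-u^k\|^2}\ :\ u\ne0,\ \ u^{k+m}=-u^k\ \ \forall k\right\}. \tag{15}
$$

**Theorem 5.1** *Let $\{x^k\}$ be generated by Algorithm 1 with a fixed order, under Assumption 5.1.*

*(a) If $\alpha<\alpha_*$, then $x^k\to x_*$ for every history. If $\alpha>\alpha_*$, then $\{x^k\}$ is unbounded for almost every history.*

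*(b) $2\le\alpha_*mL\le2m^2\sin^2\frac\pi{2m}<\frac{\pi^2}2$.*

For identical scalar components, the threshold is a known stability condition for delay difference equations [18]. The lower bound in (b) is a discrete analogue of Lyapunov's inequality for Hill's equation [19].

*Proof* (a) Translate so that $x_*=0$. Then $g^k=\sum_{j=k-m+1}^kB_jx^j$. Let $s^k=x^{k+1}-x^k$, $c^k=(x^k+x^{k-m})/2$, and

$$
W_k=\frac12\sum_{j=k-m}^{k-1}\|s^j\|^2-\alpha\sum_{j=k-m}^{k-1}\|x^j-c^k\|_{B_j}^2+\alpha\|c^k\|_A^2 .
$$

The last two terms equal $-\alpha\sum_j\|x^j\|_{B_j}^2+2\alpha\langle g^{k-1},c^k\rangle$. Also,

$$
\|x^k\|_{B_k}^2-\|x^{k-m}\|_{B_k}^2=2\langle g^k-g^{k-1},c^k\rangle .
$$

Using $s^k=-\alpha g^k$ and $2(c^{k+1}-c^k)=s^k+s^{k-m}$, we obtain, for $k\ge0$,

$$
W_{k+1}-W_k=\tfrac12\big(\|s^k\|^2-\|s^{k-m}\|^2\big)+2\alpha\langle g^k,c^{k+1}-c^k\rangle=-2\|c^{k+1}-c^k\|^2. \tag{16}
$$

The vectors $x^j-c^k$, $k-m\le j\le k$, extend to an antiperiodic sequence. So (15) gives

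$$
W_k\ge\frac12\Big(1-\frac\alpha{\alpha_*}\Big)\sum_{j=k-m}^{k-1}\|s^j\|^2+\alpha\|c^k\|_A^2 . \tag{17}
$$

We claim that $W_k\downarrow0$ whenever $\{x^k\}$ is bounded. In that case, (16) implies $c^{k+1}-c^k\to0$. For $k\ge m$,

$$
c^{k+1}-c^k=-\alpha\sum_{j=k-m+1}^kB_jc^j, \tag{18}
$$

so $Ac^k\to0$ and hence $c^k\to0$. Let $(u^{-m},\dots,u^m)$ be a cluster point of the blocks $(x^{rm-m},\dots,x^{rm+m})$. It is antiperiodic. Since $s^k-s^{k-1}=-\alpha B_k(x^k-x^{k-m})$ for $k\ge1$, it satisfies

$$
u^{k+1}-2u^k+u^{k-1}=-2\alpha B_ku^k,\qquad0\le k<m.
$$

Taking inner products with $u^k$ and summing gives $\sum_k\|u^{k+1}-u^k\|^2=2\alpha\sum_k\|u^k\|_{B_k}^2$. Thus $W_{rm}\to0$ along a subsequence, and the claim follows from (16).

If $\alpha<\alpha_*$, then (16) and (17) show that $\{x^k\}$ is bounded. The claim and (17) then give $x^k\to0$. If $\alpha>\alpha_*$, a maximizer in (15) supplies a history with $W_0<0$, whose iterates must be unbounded. The histories with bounded iterates therefore form a proper linear subspace.

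(b) For antiperiodic $u$, we have $u^k=-\frac12\sum_{j=k}^{k+m-1}(u^{j+1}-u^j)$. Hence

$$
\|u^k\|_{B_k}^2\le\frac m4\sum_{j=0}^{m-1}\|u^{j+1}-u^j\|_{B_k}^2 .
$$

Summing over $k$ gives $1/\alpha_*\le mL/2$.

Next, let $v$ be a unit eigenvector of $A$ for $L$, and test (15) with $u^k=\cos(\pi k/m)v$ and $u^k=\sin(\pi k/m)v$. The two numerators sum to $2L$, and the two denominators sum to $4m\sin^2\frac\pi{2m}$. This gives the upper bound. □

## 6 Convergence Rate Analysis

We now compare the two schemes under Assumption 5.1. Let

$$
\mathcal S=\{\omega^2:\omega>0,\ 0<\tan(\omega/2)<\omega\},\qquad
\mathcal E=\{\omega^2:\omega>0,\ \sin\omega=0\text{ or }\tan(\omega/2)=\omega\}.
$$

The set $\mathcal E$ is discrete. The first interval of $\mathcal S$ is $]0,a_*[$ with $a_*=5.4341\ldots$. The next two are approximately $]39.48,84.79[$ and $]157.9,242.7[$.

**Theorem 6.1** *Let $\Sigma\subset[0,\infty[$ be compact and disjoint from $\mathcal E$, and let $\gamma\in\,]0,1[$. There are $\varepsilon_0,\delta_1,C>0$, depending only on $\Sigma$ and $\gamma$, such that the following hold for Algorithm 1 with reshuffling, under Assumption 5.1, whenever $\varepsilon\le\varepsilon_0$ and all eigenvalues of $\eta A$ lie in $\Sigma$.*

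*(a) If all these eigenvalues lie in $\mathcal S$, then, from every constant start,*

$$
\mathbb Ef(x^{rm})-F_*\le C\big(1-\min\{2(1-\gamma)\eta\mu,\delta_1\}\big)^r\big(f(x^0)-F_*\big).
$$

*(b) Otherwise, $\sup_k\mathbb E\|x^k-x_*\|^2=\infty$ for almost every constant start.*

*Proof* Rescale to $L=1$ and take $\bar a=\max\Sigma$. System (7) decouples in an eigenbasis of $A$. Let $z=(p,g)\in\mathbb R^2$ be the coordinates of $(\nabla f(X(0)),G(0))$ along an eigenvector of $\eta A$ with eigenvalue $a=\omega^2$. The corresponding coordinate of $G$ solves $G''=-aG$ with $G(0)=g$ and $G'(0)=p-g$. So (7) maps $z$ to $T_az$, where

$$
T_a=\begin{pmatrix}\cos\omega&1-\cos\omega-\omega\sin\omega\\[2pt] \dfrac{\sin\omega}\omega&\cos\omega-\dfrac{\sin\omega}\omega\end{pmatrix}.
$$

We construct a quadratic form $V_a$ for each positive $a\in\Sigma$.

For small $a$, take

$$
V_a(z)=\frac{p^2}{2a}+\frac12p(p-g)+(p-g)^2 .
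$$

The components of $T_az$ are $p-\frac a2(p+g)+O(a^2)\|z\|$ and $p+O(a)\|z\|$. Hence

$$
V_a(T_az)-V_a(z)=-p^2-(p-g)^2+O(a)\|z\|^2,\qquad2aV_a(z)=p^2+O(a)\|z\|^2 .
$$

So there are $a_0\in\,]0,1[$ and $\delta>0$, depending only on $\gamma$, such that, for $0<a\le a_0$,

$$
V_a(z)\ge\frac{p^2}{4a},\qquad V_a(T_az)\le\big(1-2(1-\gamma)a\big)V_a(z)-\delta\|z\|^2 . \tag{19}
$$

Now let $a\in\Sigma$ with $a\ge a_0$. The characteristic polynomial $\chi$ of $T_a$ satisfies

$$
\chi(0)=1-\frac{\sin\omega}\omega,\qquad\chi(1)=2(1-\cos\omega),\qquad\chi(-1)=2(1+\cos\omega)\Big(1-\frac{\tan(\omega/2)}\omega\Big).
$$

Since $a\notin\mathcal E$, no root lies on the unit circle. Both roots lie inside it exactly when $\chi(0)<1$ and $\chi(\pm1)>0$, that is, when $a\in\mathcal S$. Split $z=z_s+z_u$ along the stable and unstable subspaces. For $\Lambda\ge1$, set

$$
V_a(z)=\sum_{j\ge0}\|T_a^jz_s\|^2-\Lambda\sum_{j\ge1}\|T_a^{-j}z_u\|^2 .
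$$

Then $V_a(T_az)\le V_a(z)-\frac12\|z\|^2$. If $a\in\mathcal S$, this form is positive definite.

If $a\notin\mathcal S$, the stable subspace has dimension at most one. The vector $(1,1)$ is not an eigenvector, because its image is $(1-\omega\sin\omega,\cos\omega)$ and $a\notin\mathcal E$. So $(1,1)$ has a nonzero unstable part, and we choose $\Lambda$ so large that $V_a(1,1)<0$.

Each of these forms also serves for nearby $a$, with $\frac14$ in place of $\frac12$. By compactness, finitely many of them suffice for $\Sigma\cap[a_0,\infty[$.

Let $V$ be the sum of the forms $V_a$ over the eigenbasis. Since $(f-F_*)/\eta$ is the sum of the terms $p^2/(2a)$, $V$ has the form required in Lemma 3.2(c). The norm of $Q$ is bounded in terms of $\Sigma$ and $\gamma$.

(a) The finitely many forms used for $a\ge a_0$ are positive definite here. So, for some $\delta_1\in\,]0,\frac12]$, they satisfy

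$$
V_a(T_az)\le(1-\delta_1)V_a(z)-\tfrac18\|z\|^2 .
$$

Together with (19) and Lemma 3.2(c), this gives (9), and hence (10), with $\beta=1-\min\{2(1-\gamma)\eta\mu,\delta_1\}$. We have $f-F_*\le C\eta V$, and a constant start gives $\eta U_0\le C(f(x^0)-F_*)$. This proves (a).

(b) Here (10) holds with $\beta=1$, and $-U_r\le CN_r^2$. Therefore

$$
\mathbb E(-U_{r+1})\ge(1+\delta')\,\mathbb E(-U_r)
$$

for some $\delta'>0$. Take a constant start for which $x^0-x_*$ is an eigenvector of $\eta A$ with eigenvalue outside $\mathcal S$. Then $U_0<0$, so $\mathbb EN_r^2\to\infty$. Since $N_r\le C\sum_{k=rm-m}^{rm}\|x^k-x_*\|$, the second moments of the iterates are unbounded. The starts with bounded second moments thus form a proper affine subspace. □

Applied to identical scalar components, Theorem 6.1(b) shows that neither constant in Theorem 4.1 can exceed $a_*$, however small $\varepsilon_0$ is.

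The next theorem shows that a fixed order cannot make up for its smaller stepsize.

**Theorem 6.2** *Let Assumption 5.1 hold with $\kappa\ge5$, and let $v$ be a unit eigenvector of $A$ for $\mu$. For every fixed order and every $\alpha\le\alpha_*$, the constant start $x^0=x_*+v$ gives*

$$
\max\{\|x^k-x_*\|,\|x^{k-m}-x_*\|\}\ge\Big(1-\frac{\pi^2}{2\kappa}\Big)^{k/m}-\frac4{\sqrt\kappa}\qquad\forall k\ge0 .
$$

*Proof* We use the notation of the proof of Theorem 5.1, with $x_*=0$ and $x^j=v$ for all $j\le0$. Then $W_0=\alpha\mu$, and $W_k\ge0$ by (17). So (16) gives

$$
\sum_l\|c^{l+1}-c^l\|^2\le\alpha\mu/2 .
$$

For $0\le k<m$, equation (18) holds with the additional term $\alpha\mu v/2$ on the right-hand side.

In (18), substitute $c^j=c^k-\sum_{l=j}^{k-1}(c^{l+1}-c^l)$. Any sum $S$ of at most $m$ consecutive matrices $B_j$ satisfies $0\preceq S\preceq A$, so $\|Sv\|^2\le L\mu$. Hence $z_k:=\langle v,c^k\rangle$ satisfies $z_0=1$ and

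$$
z_{k+1}\ge(1-\alpha\mu)z_k-t_k,\qquad t_k=\alpha\sqrt{L\mu}\sum_{l=k-m+1}^{k-1}\|c^{l+1}-c^l\| .
$$

We have $\sum_kt_k^2\le\eta^2L\mu\cdot\alpha\mu/2$. By Theorem 5.1(b), $\eta\mu<\pi^2/(2\kappa)<1$, so $\sum_{j\ge0}(1-\alpha\mu)^{2j}\le1/(\alpha\mu)$. The Cauchy–Schwarz inequality gives

$$
z_k\ge(1-\alpha\mu)^k-\eta\sqrt{L\mu/2}\ge(1-\eta\mu)^{k/m}-\frac4{\sqrt\kappa}.
$$

Since $z_k\le\max\{\|x^k\|,\|x^{k-m}\|\}$, the result follows. □

We can now answer the question posed in Sect. 1.

**Corollary 6.1** *Let $\pi^2/2<b<a<a_*$. There are $\varepsilon_0,\kappa_0,C>0$, depending only on $a$ and $b$, such that the following hold for every problem satisfying Assumption 5.1 with $\varepsilon\le\varepsilon_0$.*

*(a) With $\alpha=a/(mL)$, the reshuffled method converges linearly in mean square from every constant start, whereas every fixed order produces unbounded iterates for almost every history.*

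*(b) If $\kappa\ge\kappa_0$, the reshuffled method with this stepsize satisfies, from every constant start,*

$$
\mathbb Ef(x^{rm})-F_*\le Ce^{-2br/\kappa}\big(f(x^0)-F_*\big).
$$

*Proof* Apply Theorem 5.1, and Theorem 6.1(a) with $\Sigma=[0,a]$ and $\gamma=1-b/a$. □

Thus reshuffling reduces the expected objective error by a factor $\tau\in\,]0,1[$ within $\lceil\frac\kappa{2b}\ln\frac C\tau\rceil$ cycles. In contrast, Theorem 6.2 and $f(x)-F_*\ge\frac\mu2\|x-x_*\|^2$ show that, from the start given there, every stable fixed order needs at least

$$
(1-o(1))\frac\kappa{\pi^2}\ln\frac1\tau\qquad(\kappa\to\infty)
$$

cycles to reach and keep that accuracy. As $\kappa\to\infty$ and then $\tau\to0$, the ratio of these two bounds tends to $\pi^2/(2b)<1$.

## 7 An Illustration

The thresholds can be evaluated in closed form on a simple example. Let $n=1$, and let $\ell\ge2$ divide $m$. Let $\ell$ of the components equal $x^2/(2\ell)$ and let the others be zero. Then $L=1$ and $\varepsilon=1/\ell$.

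If the nonzero components are consecutive, test (15) with a sequence that equals 1 on them and then falls linearly to $-1$. This gives $\alpha_*m\le2m/(m-\ell+1)$. If they are equally spaced, a maximizer in (15) is linear between them, and the discrete Fourier transform gives $\alpha_*m=2\ell^2\sin^2\frac\pi{2\ell}$. So both bounds in Theorem 5.1(b) are approached by reordering the same problem.

**Table 1** First instability threshold in the example, as $\ell\to\infty$ and $m/\ell\to\infty$

| Refresh order | Limit of $\alpha mL$ |
|---|---|
| Fixed, nonzero components consecutive | $2$ |
| Fixed, nonzero components equally spaced | $\pi^2/2=4.934\ldots$ |
| Reshuffled | $a_*=5.434\ldots$ |

## 8 Conclusions

We have shown that reshuffling in the IUG method does more than avoid bad orders. On strongly convex sums of small convex quadratics, its stepsize threshold exceeds that of every fixed order, by a factor that lies between about $1.10$ and $2.72$ in the limit. It also converges globally on nonconvex regularized problems with about eight times the stepsize certified by the delay bound.

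The results have three limitations. First, $\varepsilon_0$ is independent of the dimension and the conditioning, but we have not computed it, and our estimates would give a small value. Second, the best constants in cases (i) and (ii) of Theorem 4.1 are located only within $[4,a_*]$ and $[5,a_*]$. Third, we have treated one refresh per iteration and a fixed scaling matrix. When $P\not\equiv0$, the condition $L\ge1$ keeps $\alpha m$ bounded, as in the constant-stepsize experiments of [1], and so excludes the unrelaxed proximal step $\alpha=1$.

## References

1. Tseng, P., Yun, S.: Incrementally updated gradient methods for constrained and regularized optimization. J. Optim. Theory Appl. **160**, 832–853 (2014)
2. Blatt, D., Hero, A.O., Gauchman, H.: A convergent incremental gradient method with a constant step size. SIAM J. Optim. **18**, 29–51 (2007)
3. Gürbüzbalaban, M., Ozdaglar, A., Parrilo, P.A.: On the convergence rate of incremental aggregated gradient algorithms. SIAM J. Optim. **27**, 1035–1048 (2017)
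4. Vanli, N.D., Gürbüzbalaban, M., Ozdaglar, A.: Global convergence rate of proximal incremental aggregated gradient methods. SIAM J. Optim. **28**, 1282–1300 (2018)
5. Sun, T., Sun, Y., Li, D., Liao, Q.: General proximal incremental aggregated gradient algorithms: better and novel results under general scheme. In: Advances in Neural Information Processing Systems 32 (2019)
6. Feyzmahdavian, H.R., Johansson, M.: Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522 (2021)
7. Zhu, F., Heath, R.W., Mitra, A.: A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304 (2026)
8. Schmidt, M., Le Roux, N., Bach, F.: Minimizing finite sums with the stochastic average gradient. Math. Program. **162**, 83–112 (2017)
9. Ying, B., Yuan, K., Sayed, A.H.: Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383 (2017)
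10. Rajput, S., Lee, K., Papailiopoulos, D.: Permutation-based SGD: is random optimal? In: International Conference on Learning Representations (2022)
11. Lee, C.-P., Wright, S.J.: Random permutations fix a worst case for cyclic coordinate descent. IMA J. Numer. Anal. **39**, 1246–1275 (2019)
12. Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. **45**, 233–271 (2020)
13. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
14. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
15. Hoeffding, W.: A combinatorial central limit theorem. Ann. Math. Stat. **22**, 558–566 (1951)
16. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
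17. Seuret, A., Gouaisbaut, F.: Hierarchy of LMI conditions for the stability analysis of time-delay systems. Syst. Control Lett. **81**, 1–7 (2015)
18. Ogita, R., Matsunaga, H., Hara, T.: Asymptotic stability condition for a class of linear delay difference equations of higher order. J. Math. Anal. Appl. **248**, 83–96 (2000)
19. Magnus, W., Winkler, S.: Hill's Equation. Interscience, New York (1966)
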